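# How Long Must the Time Window Be? Minimax Classification under Markov Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification when positive labels appear after a random delay and no sample is older than the window that defines its label. Given the features, we model the delay as an arbitrary mixture of hitting times of continuous-time Markov chains on a fixed finite graph. Sample ages are independent of the data and have a known law on $[0,T]$ that is stochastically at least uniform. For $N$ samples and VC dimension $d$, we determine the minimax excess risk up to powers of $\log n$, where $n=N/d$. The exponent depends on the graph only through $k$, the larger of 2 and the length of its longest cycle.

When the label is eventual conversion and the delay tail decays at rate $\lambda$, there is a sharp threshold at $T=c_k\lambda^{-1}\log n$. Above it, an explicit risk estimator agrees to first order with the one computed from the true labels. Below it, every learner loses a power of $n$. The constants increase from $c_2=0.2077\ldots$ to $1/2$, the value required without a delay model. For bounded linear predictors with the logistic loss, the method is convex and attains the square of the classification rate.

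## 1 Introduction

An advertiser who wants to predict purchases from clicks has to train on unfinished data. A user who clicked yesterday and has bought nothing may still buy next week, so some recorded negatives are future positives. Training under this kind of mislabeling is called *delayed feedback (DF) learning*. Waiting repairs the labels, but a new campaign needs a classifier before any of its labels are final.

There are two established remedies. The first assumes a time window after which labels are correct [12, 23]. Yasui and Kato [22] use this assumption to build convDF, an unbiased convex risk estimator based on all samples. Their construction needs a collection period at least twice as long as the window, and their error bound is governed by the number of mature samples. The second remedy specifies a delay model, such as the exponential model of Chapelle [6]. It needs no mature samples, but the dependence of the delay on the features must be specified. Neither approach tells us how long one has to wait, or how much waiting a delay model can save.

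In this paper, we answer both questions for Markov delay models. A user moves among finitely many hidden states, such as browsing and comparing prices, until purchasing or leaving. The rates may depend arbitrarily on observed and unobserved attributes. The value of such a model turns out to be determined by the longest loop a user can travel.

Under the assumptions of Section 2, the contributions are as follows.

1. We construct an explicit risk estimator that needs no mature samples and keeps the convexity of convDF (Theorem 1).
2. We prove a lower bound that matches it up to logarithmic factors for every fixed graph (Theorem 2).
3. For the zero-one loss, we attain the same rate without knowing the decay rate of the delay (Theorem 3).
4. We find the exact leading constant in the waiting time at which delay stops affecting the rate (Corollary 1).

## 2 Problem Setting

Each sample has a feature $X$ and a label $C\in\{-1,+1\}$. The risk of a predictor $g$ is $J(g)=\mathbb E[\ell(Cg(X))]$, and its excess risk is $J(g)-\inf_{\mathcal H}J$. We consider two goals.

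* **(a) Classification.** The class $\mathcal H$ consists of $\{-1,+1\}$-valued functions and has VC dimension $d\ge1$. The loss is the zero-one loss $\ell(z)=(1-z)/2$.
* **(b) Probability estimation.** The class is $\mathcal H=\{g\in\mathcal L:\|g\|_\infty\le1\}$ for a $d$-dimensional linear space $\mathcal L$. The loss is $\ell(z)=\log(1+e^{-z})$.

The class need not contain the Bayes predictor, and we assume that it is pointwise measurable. In both cases,
$$\ell(Cg)=\varphi(g)-Cg/2,\qquad \varphi(g)=\tfrac12\big(\ell(g)+\ell(-g)\big).$$

### 2.1 Data Generating Process

Let $(X_i,D_i,E_i)$, $i=1,\dots,N$, be i.i.d. The delay $D\in(0,\infty]$ is the time from click to purchase, with $D=\infty$ if there is no purchase. The age $E\in[0,T]$ is the time from the click to training. The learner sees $X$ and $E$, and sees $D$ only when $D\le E$.

Given a known window $\tau\in[T,\infty]$, the label is $C=+1$ if $D$ is finite and at most $\tau$. For finite $\tau$, this is the time window assumption of [22] in the regime where no sample is older than the window. For $\tau=\infty$, the label is eventual conversion.

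### 2.2 Age, Markov, and Tail Assumptions

**Assumption 1 (Ages).** The age $E$ is independent of $(X,D)$. The function $G(t)=\Pr(E\ge t)$ is known, and $G(t)\ge1-t/T$ on $[0,T]$.

This includes uniform arrivals and a single cohort of age $T$.

Let $\Gamma$ be a directed graph with $K$ vertices. A *$\Gamma$-chain* is a time-homogeneous continuous-time Markov chain on these vertices and two absorbing states, *purchase* and *exit*. It starts at a vertex. It may jump along the edges of $\Gamma$, and from any vertex to either absorbing state. Its initial law and nonnegative rates are arbitrary.

**Assumption 2 (Markov delay).** Given $X=x$, the law of $D$ is a mixture of purchase-time laws of $\Gamma$-chains. The mixing law is an arbitrary measurable function of $x$.

Define
$$k=\max\{2,\ \text{length of the longest simple directed cycle of }\Gamma\},\qquad \gamma=2/k .$$
A single vertex gives Chapelle's model with unrestricted conversion probability and hazard, together with its mixtures. That model, all acyclic funnels, and all birth–death chains have $k=2$.

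**Assumption 3 (Tail).** For all $t\ge0$, $\Pr(t<D<\infty\mid X)\le Be^{-\lambda t}$.

For $\lambda=0$ this is no restriction.

**Standing conditions.** Put $n=N/d$ and $L=\log n$. Throughout, $n$ exceeds an absolute constant, and
$$K\le L,\qquad 1\le B\le L,\qquad 0\le\lambda T\le L/2 .$$
A larger $\lambda$ can always be lowered to $L/(2T)$. For a fixed graph, that value already gives the fully supervised rate.

We measure time in units of $T$, so $T=1$ unless it is displayed. To restore units, replace $\lambda$ by $\lambda T$ and $\tau$ by $\tau/T$. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute unless stated otherwise.

## 3 Formulation of DF Learning without Mature Samples

We first relate late purchases to early ones. We then turn this relation into a risk estimator and an algorithm.

### 3.1 Relationship between Early and Late Purchases

Let $\Sigma=\{z\ne0:|\arg z|<\pi/k\}$ and $\lambda_-=\max\{\lambda-L^{-2},0\}$.

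**Lemma 1.** Under Assumptions 2 and 3, $s(t)=\Pr(t<D<\infty\mid X=x)$ extends holomorphically to $\Sigma$. With $\alpha=\pi/k-|\arg z|$,
$$|s(z)|\le L^4\,\big(O(1)/\alpha\big)^{K+1}e^{-\lambda_-\operatorname{Re}z}.$$

The bound holds however large the transition rates are.

To exploit it, we parametrize $\Sigma\setminus(0,1]$ by the strip $0<\operatorname{Re}\theta<\pi/2$ through
$$x(\theta)=(\sin\theta)^{-\gamma}.$$
The left edge of the strip maps to the boundary of $\Sigma$. The right edge maps to the observed times, since $x(\pi/2+iv)=\operatorname{sech}^\gamma v$. Real $\theta$ correspond to future times.

Let $F$ be bounded and harmonic in the strip, and continuous up to its boundary except possibly at $0$. For real $\theta\in(0,\pi/2)$, Poisson's formula reads
$$F(\theta)=\int_{\mathbb R} p_\theta(v)F(\tfrac\pi2+iv)\,dv+\int_{\mathbb R} p_{\pi/2-\theta}(v)F(iv)\,dv, \tag{1}$$
where
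$$p_\theta(v)=\frac{\sin2\theta}{\pi(\cosh2v+\cos2\theta)},\qquad \int_{\mathbb R} p_\theta=\frac{2\theta}\pi .$$

Let $\xi$ be a random variable with characteristic function $\operatorname{sech}^\gamma v$. It exists, is symmetric, and has variance $\gamma$ [11]. Define
$$V(\theta)=\mathbb E\,\frac{\sinh(\xi\theta)}{\sinh(\pi\xi/2)},\qquad W(\theta)=\exp\Big(\frac{L\theta}\pi-\frac\lambda2V(\theta)\Big).$$
The function $V$ is holomorphic in the strip, continuous on its closure, and increasing on $[0,\pi/2]$. Its real part lies in $[-1,1]$, vanishes on the left edge, and equals $\operatorname{sech}^\gamma v$ on the right edge. Hence $W$ is bounded on the strip, and
$$V(\theta)=\int p_\theta(v)\operatorname{sech}^\gamma v\,dv,\qquad |W(iv)|=1,\qquad |W(\tfrac\pi2+iv)|=\sqrt n\,e^{-\frac\lambda2\operatorname{sech}^\gamma v}. \tag{2}$$

Put $A(\theta)=x(\theta)-V(\theta)/2$. This function decreases on $(0,\pi/2]$ to $A(\pi/2)=1/2$. The exponent that governs our results is
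$$\boxed{\,I=\inf\Big\{\lambda A(\theta)+\frac{L\theta}{\pi}\ :\ 0<\theta\le\frac\pi2,\ \ x(\theta)\le\tau\Big\}.} \tag{3}$$
Taking $\theta=\pi/2$ shows that $I\le(\lambda+L)/2$.

### 3.2 Construction of the Risk Estimator

Set $\eta=L^{-4}$ and $a=1-\eta$. Divide $(a,\min\{\tau,L^2\}]$ into the fewest equal intervals $(t_j,t_j+\delta]$ with $\delta\le\eta$. There are at most $L^6$ of them. Define
$$z(\theta)=\eta+(1-3\eta)x(\theta),\qquad t(v)=z(\tfrac\pi2+iv),\qquad q(z)=(1+z)^{K+1}e^{-\lambda_-z},$$
and let $\theta_j\in(0,\pi/2)$ solve $z(\theta_j)=t_j$.

A purchase observed at delay $u$ receives the extra weight
$$\chi(u)=\sum_j\frac{q(t_j)}{W(\theta_j)}\int_{\mathbb R}p_{\theta_j}(v)\,\frac{\operatorname{Re}W(\frac\pi2+iv)}{q(t(v))}\,\mathbf 1[t(v)<u\le t(v)+\delta]\,dv. \tag{4}$$
This weight vanishes for $u>a$. Its expectation will approximate the probability of a positive label with $D>a$. The following quantities are observable:
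$$U^0=\frac{\mathbf 1[D\le\min\{E,a\}]}{G(D)},\qquad U=U^0\chi(D),\qquad \psi=-1+2(U^0+U),$$
where $U^0=U=0$ if the indicator vanishes. Using $\psi$ in place of the label gives
$$\widehat J(g)=\frac1N\sum_{i=1}^N\Big[\varphi(g(X_i))-\frac{\psi_i\,g(X_i)}2\Big]. \tag{5}$$
As in [8, 22], the correction is linear in $g$. Thus $\widehat J$ is convex in case (b).

### 3.3 Proposed Algorithm

We call a minimizer $\hat g$ of (5) over $\mathcal H$ *extrapolated DF learning* (exDF). The function $\chi$ is computed before seeing the data, and no transition rate is estimated. When $\lambda$ is unknown, we select it by Lepski's method [14].

**Algorithm 1 (Adaptive exDF).**

1. For $j=0,\dots,\lfloor L^2/2\rfloor$, compute the exponent $I_j$ and the risk $\widehat J_j$ with $\lambda$ replaced by $j/L$.
2. Set $r_j=L^{\kappa K+2}e^{-I_j}$, where $\kappa$ is the constant in Lemma 2 below.
3. Let $\hat\jmath$ be the largest $j$ such that $\sup_{\mathcal H}|\widehat J_j-\widehat J_i|\le2r_i$ for all $i<j$.
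4. Return a minimizer of $\widehat J_{\hat\jmath}$ over $\mathcal H$.

## 4 Theoretical Analysis

This section uses Assumptions 1–3 and the standing conditions. The proofs are in the Appendix.

### 4.1 Bias and Variance of exDF

Let $R=\mathbf 1[C=+1,\ D>a]$.

**Lemma 2.** There is an absolute constant $\kappa$ such that, with $\varepsilon=L^{\kappa K}e^{-I}$,
$$|\mathbb E[U-R\mid X]|\le\varepsilon,\qquad \mathbb E[U^2\mid X]\le n\varepsilon^2,\qquad |U|\le n\varepsilon .$$
Moreover,
$$|\mathbb E[\psi-C\mid X]|\le2\varepsilon,\qquad \mathbb E[(\psi-C)^2\mid X]\lesssim\min\Big\{1,\frac{\log L}\lambda\Big\}+n\varepsilon^2 .$$

### 4.2 Estimation Error Bounds

**Theorem 1 (Upper bound).** In case (a), the expected excess risk of exDF is
$$\lesssim\ n^{-1/2}+L^{O(K)}e^{-I}.$$
In case (b), it is $\lesssim n^{-1}+L^{O(K)}e^{-2I}$.

**Theorem 2 (Lower bound).** Fix any $\Gamma$, any age law allowed by Assumption 1, and any class $\mathcal H$ as in (a). Every learner, including improper and randomized ones, has expected excess risk
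$$\gtrsim\ n^{-1/2}+L^{-O(1)}e^{-I}$$
under some distribution satisfying the assumptions. In case (b), the square of this bound holds when $\mathcal L$ consists of all functions on $d$ points (one-hot features).

For every fixed graph, the two theorems determine the minimax risk up to powers of $\log n$. The number of states enters only those powers.

**Theorem 3 (Adaptation).** In case (a), Algorithm 1 satisfies the bound of Theorem 1 without knowing $\lambda$ or $B$.

### 4.3 The Critical Time Window

Define
$$i_k(c)=\inf_{0<\theta\le\pi/2}\Big\{cA(\theta)+\frac\theta\pi\Big\},\qquad c_k=\max_{0<\theta\le\pi/2}\frac{1/2-\theta/\pi}{A(\theta)} .$$
Let $\widehat J^{\rm oracle}$ be the empirical risk computed from all $N$ true labels.

**Corollary 1.** Let $\tau=\infty$ and $n\to\infty$, with $k$ fixed and $K=o(L/\log L)$. Let $T=c\lambda^{-1}\log n$ for a fixed $c\in(0,1/2]$.

1. If $c<c_k$, then $i_k(c)<1/2$, and the minimax excess risk in case (a) is $n^{-i_k(c)+o(1)}$.
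2. If $c>c_k$, then $\mathbb E\sup_{\mathcal H}|\widehat J-\widehat J^{\rm oracle}|=o(n^{-1/2})$ uniformly over the model, in both cases. The minimax excess risk in case (a) is of order $n^{-1/2}$.
3. The constants $c_k$ increase strictly to $1/2$. If $\theta^\circ+\sin\theta^\circ=\pi/2$, then
$$c_2=\tfrac2\pi(1-\cos\theta^\circ)=0.2077\ldots$$

**Remark 1.** Without Assumption 2, the minimax risk in case (a) with $\tau=\infty$ is $\gtrsim e^{-\lambda T}$. The supervised rate then requires $c\ge1/2$. A model with $k=2$ therefore cuts the necessary wait to about $41.6\%$ of its model-free length, and no learner can cut it further.

**Remark 2.** Unobserved mixing is not needed for Theorem 2 in case (a). The bound also holds when each feature value has a single chain, provided that the features include an integer identifier ignored by $\mathcal H$. In that setting it applies to Chapelle's model with unrestricted conversion probability and hazard functions.

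## 5 Related Work

**DF learning.** Time window regression [12], importance weighting [23], and convDF and nnDF [22] all use mature samples. Our term $U^0$ is the usual inverse-probability-of-censoring weight, whose use in risk minimization is studied in [2]. Such weights cannot account for delays beyond the largest age. Gaikwad [10] gives PAC bounds for a channel that reveals either label if it arrives within a window; the upper bound there uses an oracle for the label posterior.

**Cure models.** In survival analysis, our regime is called insufficient follow-up [15]. Escobar-Bach and Van Keilegom [9] extrapolate using extreme value theory. Bladt and Yslas [3] fit cure models based on Markov absorption times by maximum likelihood. Silva-Resende et al. [19] assess the necessary follow-up in parametric models. We are not aware of earlier minimax rates for mixtures of general Markov delays, or of a sharp threshold for the waiting time.

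**Extrapolation.** The closest mathematical result is due to Brown and Grabovsky [5]. They show that a completely monotone function known on $[0,1]$ to relative $L^2$ precision $\epsilon$ is determined at $x>1$ to precision $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. This is the deterministic counterpart of our case $k=2$, $\lambda=0$, and that exponent is theirs. Polyanskiy and Wu [16] combine linear estimators and complex analysis to locate phase transitions in unseen-species problems. Rates of the form $\exp(-\Theta(\sqrt{\log n}))$ also occur in support size estimation [21].

**Tools.** Formula (4) uses Carleman's method of analytic continuation [1]. The lower bound discretizes a Green potential, a standard device in potential theory [18]. The spectral input is the theorem of Kellogg and Stephens [13], which refines that of Dmitriev and Dynkin [7]. Remark 2 uses the randomization idea of Robins and Ritov [17]. What is new here is that the cycle bound on the spectrum is statistically sharp for every graph, together with the exponent (3) and the thresholds $c_k$.

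## 6 Worked Cases

We evaluate (3) in case (a), with the graph fixed and units restored.

**A finite window and no tail assumption.** For $\lambda=0$, the infimum is at $x(\theta)=\tau/T$. Up to logarithmic factors, the minimax risk is
$$n^{-\frac1\pi\arcsin\left((T/\tau)^{k/2}\right)} .$$
Thus any fixed fraction of the window gives a polynomial rate.

**Eventual conversion from a fixed collection period.** Let $\tau=\infty$ and fix $\lambda T>0$. Since $A(\theta)=\theta^{-\gamma}+O(1)$, the minimax risk is, up to logarithmic factors,
$$\exp\Big\{-\Big(1+\frac2k\Big)(\lambda T)^{\frac k{k+2}}\Big(\frac{k\log n}{2\pi}\Big)^{\frac2{k+2}}\Big\}.$$
For $k=2$ this is $\exp\{-2\sqrt{\lambda T\log n/\pi}\}$.

**The full trade-off for $k=2$.** The real part of $\tan(\theta/2)$ has the boundary values of $\operatorname{Re}V$. Hence $V(\theta)=\tan(\theta/2)$ and $A(\theta)=\frac12\cot(\theta/2)$. Differentiating in the definition of $i_2$ gives
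$$c=\frac2\pi(1-\cos\theta),\qquad i_2(c)=\frac{\theta+\sin\theta}\pi . \tag{6}$$
Up to scaling of the axes, waiting time and accuracy trade off along a cycloid.

## 7 Conclusion

We determined the minimax rate of DF learning under Markov delays, up to logarithmic factors, when no sample has outlived the window. The longest cycle of the hidden graph fixes both the exponent and the critical waiting time. The estimator attaining the rate differs from ordinary risk minimization only by a linear term.

The results are theoretical, and we report no experiments. The logarithmic factors are large and have not been optimized. The analysis also assumes that the distribution does not drift during the collection period.

## Appendix: Proofs of Theoretical Analysis

We first state the published results that we use. Write $P_N$ and $P$ for empirical and population means.

**Proposition 1 (Kellogg and Stephens [13]).** Let a nonnegative matrix have spectral radius $\varrho$, and let $m$ be the length of the longest simple cycle in its graph. If $m\le2$, its eigenvalues are real. Otherwise, each eigenvalue $\mu$ satisfies $\operatorname{Re}\mu+|\operatorname{Im}\mu|\tan(\pi/m)\le\varrho$.

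**Proposition 2 ([20, Theorems 2.6.7 and 2.14.1] and [4]).**

(i) If $\mathcal H$ is $[-1,1]$-valued with pseudo-dimension at most $d$, and $\mathbb E S^2\le\sigma^2$, then
$$\mathbb E\sup_{g\in\mathcal H}|(P_N-P)\,Sg(X)|\lesssim\sigma\sqrt{d/N}.$$

(ii) Suppose that $|f|\le b$ and $Pf^2\le\sigma^2$ for all $f\in\mathcal F$, and let $Z=\sup_{\mathcal F}|(P_N-P)f|$. With probability at least $1-e^{-u}$,
$$Z\lesssim\mathbb EZ+\sigma\sqrt{u/N}+bu/N .$$

We also use $k\le L$ and the elementary inequality
$$\sin\theta'-\sin\theta\ge1-\cos(\theta'-\theta)\ge(\theta'-\theta)^2/3\qquad(0\le\theta\le\theta'\le\pi/2). \tag{7}$$

### A.1 Proof of Lemma 1

First consider one chain with $B_0=\mathbb E[e^{\lambda_-D};D<\infty]<\infty$. By Markov's inequality, $f(t)=e^{\lambda_-t}s(t)$ is at most $B_0$.

*Spectrum.* Delete the vertices that are unreachable or from which purchase is unreachable. If none remain, $s=0$. Otherwise $s(t)=\mathbf p^\top e^{tQ}\mathbf b$, where $Q$ is the restricted generator, $\mathbf p$ is the restricted initial law, and $\mathbf b$ lists the purchase probabilities.

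All entries of $\mathbf b$ and $\mathbf p^\top e^Q$ are positive. Each entry of $e^{tQ}$ is therefore at most a chain-dependent constant times $s(t+1)$. Hence the eigenvalues $\mu_j$ of $Q+\lambda_-\mathrm{Id}$ have nonpositive real parts. Apply Proposition 1 after adding a large multiple of the identity. It shows that every nonzero $\mu_j$ satisfies $|\arg\mu_j|\ge\pi/2+\pi/k$.

*Laplace transform.* We have $\hat f(w)=\mathsf p(w)/\prod_j(w-\mu_j)$ with $\deg\mathsf p<K$, and $|\hat f(r)|\le B_0/r$ for $r>0$. Fix $r>0$ and put $\Pi=\prod_j(r+|\mu_j|)$. On $[r,2r]$ we have $|\mathsf p|\le2^KB_0\Pi/r$. Lagrange interpolation at $K$ equally spaced points of this interval gives
$$|\mathsf p(w)|\le(12e)^KB_0\Pi/r\qquad(|w|=r).$$
Put $\vartheta=\pi/2+\pi/k-\alpha/2$. If $|w|=r$ and $|\arg w|\le\vartheta$, then $|w-\mu_j|\ge(r+|\mu_j|)\sin(\alpha/4)$. Thus
$$|\hat f(w)|\le(O(1)/\alpha)^KB_0/|w|\qquad(|\arg w|\le\vartheta).$$

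*Inversion.* For $|\arg z|=\pi/k-\alpha$, the residue theorem gives
$$f(z)=\frac1{2\pi i}\int e^{wz}\hat f(w)\,dw .$$
The contour consists of the rays $\arg w=\pm\vartheta$, $|w|\ge1/|z|$, joined by a circular arc through the positive axis. On these rays, and in the directions between them on the left, $\operatorname{Re}(wz)\le-|wz|\sin(\alpha/2)$. On the arc, $|e^{wz}|\le e$. Therefore $|f(z)|\le(O(1)/\alpha)^{K+1}B_0$.

*Mixtures.* By Assumption 3, the mean of $B_0$ under the mixing law is at most $1+B\lambda L^2\le L^4$. In particular, $B_0$ is almost surely finite. Averaging the locally uniform bound above proves both holomorphy and the stated inequality. ∎

### A.2 Proof of Lemma 2

*Step 1: the coefficients.* We show that
$$\sum_j\frac{q(t_j)}{W(\theta_j)}\le L^{O(K)}e^{-I}. \tag{8}$$
Since $t_j\le L^2$ and $x(\theta_j)\le t_j/(1-3\eta)$, we have $\lambda_-t_j\ge\lambda x(\theta_j)-2$. Hence
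$$\frac{q(t_j)}{W(\theta_j)}\le L^{O(K)}\exp\{-\lambda A(\theta_j)-L\theta_j/\pi\}.$$
If $x(\theta_j)\le\tau$, the exponential is at most $e^{-I}$.

Otherwise, let $\theta_\tau>\theta_j$ solve $x(\theta_\tau)=\tau$. Then $\sin\theta_j\ge(1-3\eta)^{k/2}\sin\theta_\tau$, so (7) gives $\theta_\tau-\theta_j\le1/L$. Since $A$ decreases, the exponential is at most $e^{1-I}$. Summing at most $L^6$ terms proves (8).

*Step 2: bias.* Condition on $X$ and define
$$H(\theta)=\frac{s(z(\theta))-s(z(\theta)+\delta)}{q(z(\theta))}.$$
Both arguments of $s$ lie in $\eta+\overline\Sigma$ and have modulus at most $|1+z(\theta)|$. Every $z\in\eta+\overline\Sigma$ has $\alpha\ge\eta\sin(\pi/k)/|z|\ge L^{-5}/|z|$. Lemma 1 therefore gives $|H|\le L^{O(K)}$ on the closed strip minus $\{0\}$.

Apply (1) to $F=WH$ at $\theta_j$, take real parts, and multiply by $q(t_j)/W(\theta_j)$. The three resulting terms are as follows.

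* The left side is $\Pr(t_j<D\le t_j+\delta\mid X)$.
* The right-edge integral is the conditional mean of the $j$th term of $\chi(D)$, by Fubini's theorem.
* The left-edge integral has modulus at most $L^{O(K)}q(t_j)/W(\theta_j)$, by (2).

Assumption 1 gives $\mathbb E[U\mid X]=\mathbb E[\chi(D)\mid X]$. Summing and using (8), we obtain
$$\big|\mathbb E[U\mid X]-\Pr(a<D\le\min\{\tau,L^2\}\mid X)\big|\le L^{O(K)}e^{-I}.$$

If $\tau>L^2$, we must also bound $s(L^2)$. When $\lambda\ge1/L$, we have $s(L^2)\le Be^{-L}\le Le^{-I}$. When $\lambda<1/L$, the point $\theta=\arcsin(1/L)$ is feasible in (3) and gives $I\le2$, so $s(L^2)\le e^{2-I}$. This proves the bound on $\mathbb E[U-R\mid X]$.

*Step 3: size of $U$.* By (2), $|W(\pi/2+iv)|/q(t(v))\le2\sqrt n\,e^{\lambda t(v)/2}$. With (8), this gives
$$|\chi(u)|\le L^{O(K)}e^{-I}\sqrt n\,e^{\lambda u/2}.$$
On $(0,a]$ we have $G\ge L^{-4}$ and $e^{\lambda u/2}\le n^{1/4}$. Also $\mathbb E[e^{\lambda D};D\le1\mid X]\le1+B\lambda\le L^2$. The other two bounds on $U$ follow.

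*Step 4: the label.* Write
$$(\psi-C)/2=(U^0-\mathbf 1[D\le a])+U-R .$$
The first term has conditional mean zero and conditional second moment $\mathbb E[1/G(D)-1;\,D\le a\mid X]$.

For $t\le1/2$ we have $1/G(t)-1\le2t$. These delays contribute at most
$$\min\Big\{1,\ 2\int_0^\infty\min\{1,Be^{-\lambda t}\}\,dt\Big\}\lesssim\min\Big\{1,\frac{\log L}\lambda\Big\}.$$
The contribution of larger delays, and also $\mathbb E[R\mid X]$, is at most
$$L^5e^{-\lambda/2}\le L^{-1}+L^{11}e^{-\lambda}\le L^{-1}+L^{11}ne^{-2I}.$$
The last step uses $I\le(\lambda+L)/2$. Since $L^{-1}\le\min\{1,\log L/\lambda\}$, a large enough $\kappa$ completes the proof. ∎

### A.3 Proof of Theorem 1

Lemma 2 gives $\mathbb E[\psi^2\mid X]\lesssim1+n\varepsilon^2$.

In case (a), the excess risk is at most
$$\sup_{g\in\mathcal H}|P_N\psi g-PCg|\le2\varepsilon+\sup_{g\in\mathcal H}|(P_N-P)\psi g| .$$
By Proposition 2(i), its mean is $\lesssim\varepsilon+n^{-1/2}$.

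In case (b), let $g^*$ minimize $J$ over $\mathcal H$, and let $\|\cdot\|$ be the $L^2(P_X)$ norm. Since $\varphi''\ge1/6$ on $[-1,1]$ and $\mathcal H$ is convex, $J(g)-J(g^*)\ge\|g-g^*\|^2/12$. Define
$$Z(g)=(P-P_N)(\varphi(g)-\varphi(g^*)),\qquad \zeta=\sup_{f\in\mathcal L,\ \|f\|\le1}|P_N\psi f-PCf| .$$
Expanding in an orthonormal basis gives $\mathbb E\zeta^2\lesssim\varepsilon^2+1/n$. Optimality of $\hat g$ gives
$$J(\hat g)-J(g^*)\le Z(\hat g)+\zeta\|\hat g-g^*\|/2 .$$
Double this inequality and subtract the strong convexity bound to obtain
$$J(\hat g)-J(g^*)\le\sup_{g\in\mathcal H}\big\{2Z(g)-\|g-g^*\|^2/24\big\}+6\zeta^2 .$$

Symmetrization and contraction give $\mathbb E\sup_{\|g-g^*\|\le r}|Z(g)|\lesssim r\sqrt{d/N}$. Apply Proposition 2(ii) and the AM–GM inequality. With probability at least $1-e^{-u}$, the expression in braces is at most
$$O((d+u)/N)-r^2/200$$
on the shell $r/2<\|g-g^*\|\le r$. The expected positive parts over $r=2^m\sqrt{d/N}$, $m\ge1$, sum to $O(d/N)$. The inner ball also contributes $O(d/N)$. ∎

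### A.4 Proof of Theorem 2

Call a delay law *admissible* if it satisfies Assumptions 2 and 3. For two delay laws, let $\mathsf H^2=\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2$, computed after merging all values $D>1$ into one point. The observation depends on $D$ only through this censored value.

**Step 1: reduction to two delay laws.** Suppose that $Q_\pm$ are admissible, $\mathsf H^2\le1/n$, and
$$\Delta=\mathbb E_{Q_+}C-\mathbb E_{Q_-}C>0 .$$
Mixtures of the exponential law of rate $L$ and the point mass at infinity are admissible. Choose such a mixture $Q_0$ with $\mathbb E_{Q_0}C=-(\mathbb E_{Q_+}C+\mathbb E_{Q_-}C)/6$. The laws $P_\pm=\frac14Q_\pm+\frac34Q_0$ have label means $\pm\nu$, where $\nu=\Delta/8\le1/4$. By convexity, they satisfy $\mathsf H^2\le1/(4n)$.

We now use Assouad's argument. Let $X$ be uniform on $d$ shattered points, and assign $P_+$ or $P_-$ to each point by independent fair signs. Two assignments differing in one sign give sample laws at squared Hellinger distance at most $N/(4nd)=1/4$. Their total variation distance is at most $1/2$. Every learner therefore gets each sign wrong with probability at least $1/4$.

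In case (a), a wrong sign costs $\nu/d$. In case (b), the true log-odds belong to $\mathcal H$, and a wrong sign costs at least $\nu^2/(2d)$ by Pinsker's inequality. The minimax risks are thus $\gtrsim\Delta$ and $\gtrsim\Delta^2$, respectively.

As a first pair, give the exponential law of rate $L$ the weights $\frac12\pm\frac14n^{-1/2}$, with the rest at infinity. This pair has $\mathsf H^2\le1/n$ and $\Delta\ge n^{-1/2}/2$. It now suffices to find a second pair with $\mathsf H^2\le1/n$ and
$$\Delta\ge L^{-O(1)}e^{-I}-2n^{-1/2}, \tag{9}$$
because $\max\{u-2w,\,w/2\}\ge(u+w)/7$.

**Step 2: a function that is small at all observed times.** We construct a holomorphic function $\beta$ on $\Sigma$, real on the positive axis, with $|\beta|\le1$ and
$$|\beta(t)|\lesssim L^2n^{-1/2}e^{\lambda t/2}\quad(0<t\le1),\qquad \beta(x(\theta))\ge\frac1{W(\theta)}\quad(0<\theta\le\tfrac\pi2). \tag{10}$$

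For $v\ge0$, set
$$\sigma(v)=\frac L{\pi^2}-\frac\lambda{2\pi}\,\mathbb E\big[\xi\coth(\pi\xi/2)\cos\xi v\big].$$
Since $y\coth y\le1+y^2/3$ and $\mathbb E\xi^2\le1$, the second term has modulus at most $\lambda(1+\pi^2/12)/\pi^2\le0.92L/\pi^2$. Thus $0.08L/\pi^2\le\sigma\le L$.

Choose $0=v_0<v_1<\cdots$ so that each cell $[v_{j-1},v_j]$ has $\sigma$-mass one. Define
$$\beta(z)=\prod_{j\ge1}\frac{y-\operatorname{sech}v_j}{y+\operatorname{sech}v_j},\qquad y=z^{k/2}.$$
Since $\sum_j\operatorname{sech}v_j<\infty$, this is a convergent Blaschke product in $\operatorname{Re}y>0$. For $y>0$,
$$-\log|\beta|=\sum_{j\ge1}\mathcal K(y,v_j),\qquad \mathcal K(y,v)=\log\left|\frac{y+\operatorname{sech}v}{y-\operatorname{sech}v}\right|\ge0 .$$

We need two cosine transforms, valid for real $b$:
$$\int_0^\infty\mathcal K\Big(\frac1{\sin\theta},v\Big)\cos bv\,dv=\frac{\pi\sinh b\theta}{b\cosh(\pi b/2)},$$
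$$\int_0^\infty\mathcal K(\operatorname{sech}u,v)\cos bv\,dv=\frac{\pi\tanh(\pi b/2)}b\cos bu .$$
The first follows by integrating in $\theta$ the standard transform
$$\int_0^\infty\frac{4\cos\theta\cosh v}{\cosh2v+\cos2\theta}\cos bv\,dv=\frac{\pi\cosh b\theta}{\cosh(\pi b/2)} .$$
The second follows from the first at $\theta=\pi/2$ and the identity
$$\mathcal K(\operatorname{sech}u,v)=\log\coth\frac{|v-u|}2+\log\coth\frac{v+u}2\qquad(u,v\ge0).$$
By Fubini's theorem, these transforms give
$$\int_0^\infty\mathcal K(y,v)\sigma(v)\,dv=\begin{cases}\log W(\theta),&z=x(\theta),\\[2pt](L-\lambda t)/2,&z=t=\operatorname{sech}^\gamma u .\end{cases}$$

In the first case, $\mathcal K(y,\cdot)$ decreases, so the sum over the $v_j$ is at most the integral. All factors of $\beta$ are positive there. This proves the second inequality in (10).

In the second case, $\mathcal K(y,\cdot)$ increases up to $u$ and decreases afterwards. Set aside the cell $[v_m,v_{m+1})$ containing $u$. The integral over any other cell is at most the value of $\mathcal K$ at its endpoint nearer to $u$. These endpoints are distinct, and none is $v_0$.

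On the remaining cell, $\mathcal K\le2\log(1+2/|v-u|)$, and $\sigma$ is a probability density bounded by $L$. That cell contributes at most $2\log L+O(1)$. Hence
$$-\log|\beta(t)|\ge(L-\lambda t)/2-2\log L-O(1),$$
which completes (10).

**Step 3: realization by $\Gamma$-chains.** Let
$$h(z)=\frac z{(1+z)^3}\,\beta\big(\eta+(1-\eta)z\big).$$
Cauchy's estimates on discs of radius $L^{-5}$ show that $|h|$, $|h'|$ and $|h''|$ are at most $L^{O(1)}(1+|z|)^{-2}$ on $\overline\Sigma$.

By rotating the ray of integration within $\overline\Sigma$, we extend the Laplace transform $\hat h$ to $|\arg w|\le\pi/2+\pi/k$. For $k=2$, the two sides of the negative axis are treated separately. Since $h(0)=0$, two integrations by parts give
$$|\hat h(w)|\le L^{O(1)}/(1+|w|^2).$$
Apply Fourier inversion on the imaginary axis, and rotate its two halves to $\arg w=\pm(\pi/2+\pi/k)$. With $\omega=e^{2\pi i/k}$, the upper ray is $w=-r(1-\omega)$, $r\ge0$. Conjugate symmetry yields a complex function $\rho$ with
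$$h(t)=\operatorname{Re}\int_0^\infty e^{-r(1-\omega)t}\rho(r)\,dr\quad(t\ge0),\qquad\int_0^\infty|\rho|\le L^{O(1)} .$$

Put $\lambda_+=\lambda+1/L$. Call a function $b:[0,\infty)\to[0,1]$ *basic* if $\lambda_+e^{-\lambda_+t}b(t)$ is the purchase-time density of a $\Gamma$-chain.

* The function $e^{-2rt}$ is basic for $r\ge0$: use one vertex, with purchase rate $\lambda_+$ and exit rate $2r$. For $k=2$, it equals $e^{-r(1-\omega)t}$.
* For $k\ge3$, number the vertices of a $k$-cycle of $\Gamma$ as $0,\dots,k-1$. Walk around it from vertex $0$ at rate $r$, and let $b_{j,r}(t)$ be the probability of being at vertex $j$ at time $t$. This function is basic: stop the walk at rate $\lambda_+$, with a purchase at vertex $j$ and an exit elsewhere. The Poisson generating function gives $e^{-r(1-\omega)t}=\sum_j\omega^jb_{j,r}(t)$.

In both cases, separating positive and negative real coefficients gives $h=h_+-h_-$. Each $h_\pm$ is an integral of basic functions against a nonnegative measure of mass at most $M=L^{O(1)}$. We may take $M\ge L^3$. Define $Q_\pm$ by the densities
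$$f_\pm(t)=\frac{\lambda_+}4e^{-\lambda_+t}\Big(1+\frac{h_\pm(t)}M\Big),$$
with the remaining mass at infinity. These laws are mixtures of $\Gamma$-chain laws. Since $f_\pm\le\frac12\lambda_+e^{-\lambda_+t}$, they are admissible and put mass at least $1/2$ at infinity.

**Step 4: the two laws are hard to distinguish.** By (10),
$$\Xi:=\int_0^1\frac{(f_+-f_-)^2}{f_++f_-}\le\frac{\lambda_+}{8M^2}\int_0^1e^{-\lambda_+t}h(t)^2\,dt\le\frac{O(L^5)}{M^2n}\le\frac1{2n}.$$
Cauchy–Schwarz gives $|\int_0^1(f_+-f_-)|\le\sqrt\Xi$. The masses of $\{D>1\}$ under the two laws sum to at least one. Hence $\mathsf H^2\le2\Xi\le1/n$.

**Step 5: their label means differ.** Choose a feasible $\theta^*$ in (3) with value at most $I+1$. If $\theta^*>\pi/2-2/L$, then $e^{-I}\lesssim n^{-1/2}$, and the first pair already proves the theorem.

Otherwise, let $\theta$ range over $[\theta^*+1/L,\ \theta^*+2/L]$. By (7) and $\gamma\ge2/L$, increasing $\theta$ by $1/L$ divides $x(\theta)$ by at least $1+1/(2L^3)$. The points $x(\theta)$ therefore fill an interval in $[1,2L]$ of length at least $1/(2L^3)$, and they satisfy $x(\theta)(1+1/(2L^3))\le\tau$.

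The corresponding times $t=(x(\theta)-\eta)/(1-\eta)$ satisfy
$$1\le x(\theta)\le t\le(1+2\eta)x(\theta)\le\tau .$$
At these times, (10) and the monotonicity of $A$ give
$$\lambda_+e^{-\lambda_+t}h(t)\gtrsim L^{-3}e^{-\lambda A(\theta)-L\theta/\pi}\gtrsim L^{-3}e^{-I}.$$
Since $h\ge0$ on $[1,\infty)$, we get $\int_1^\tau(f_+-f_-)\gtrsim L^{-6}e^{-I}/M$. Finally, $\Delta=2\int_0^\tau(f_+-f_-)$, and Step 4 bounds the part over $[0,1]$. This proves (9). ∎

### A.5 Proof of Theorem 3

Let $j^*=\lfloor\lambda L\rfloor$. Assumption 3 holds with decay rate $j/L$ for every $j\le j^*$. The function
$$J^\circ(g)=P_N\big[\varphi(g)-(2U^0-1)g/2\big]-P[Rg]$$
does not depend on $j$. If $U_j$ denotes $U$ computed with decay rate $j/L$, then
$$\widehat J_j(g)-J^\circ(g)=P[Rg]-P_N[U_jg].$$
Apply Lemma 2 and Proposition 2 with $u=L$, and take a union bound. With probability at least $1-L^2/n$,
$$\sup_{\mathcal H}|\widehat J_j-J^\circ|\le O(L)\,L^{\kappa K}e^{-I_j}\le r_j\qquad\text{for all }j\le j^*.$$
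The radii $r_j$ are nonincreasing. On this event, $\hat\jmath\ge j^*$, and hence $\sup_{\mathcal H}|\widehat J_{\hat\jmath}-\widehat J_{j^*}|\le2r_{j^*}$.

Replacing any feasible $\theta$ by $\max\{\theta,1/L\}$ raises the objective in (3) by at most $1/\pi$ and ensures $A(\theta)\le2L$. Since $\lambda-j^*/L\le1/L$, it follows that $I\le I_{j^*}+3$.

The uniform deviation bound in A.3, applied to $\widehat J_{j^*}$, now gives the result. The failure event adds at most $L^2/n\lesssim n^{-1/2}$. ∎

### A.6 Proof of Corollary 1

Here $I=L\,i_k(c)$ and $L^{O(K)}=n^{o(1)}$. If $c<c_k$, the definition of $c_k$ gives $i_k(c)<1/2$. Theorems 1 and 2 then prove part 1.

If $c>c_k$, then $A\ge1/2$ gives $i_k(c)\ge1/2+(c-c_k)/2$. Thus $\varepsilon=o(n^{-1/2})$. By Lemma 2, $\psi-C$ has conditional mean $o(n^{-1/2})$ and second moment $o(1)$. Since
$$\widehat J(g)-\widehat J^{\rm oracle}(g)=-\tfrac12P_N[(\psi-C)g],$$
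Proposition 2(i) proves the first claim of part 2. The second follows from Theorems 1 and 2.

By (2), for $\theta<\pi/2$ the value $A(\theta)$ decreases strictly to $1-\theta/\pi$ as $k\to\infty$. The maximum defining $c_k$ is attained in the interior, so $c_k$ increases strictly. Its limit is
$$\sup_{0<\theta\le\pi/2}\frac{1/2-\theta/\pi}{1-\theta/\pi}=\frac12 .$$
Setting $i_2(c)=1/2$ in (6) gives $c_2$. ∎

### A.7 Proofs of the Remarks

For Remark 1, compare the point mass at infinity with the law that moves mass $e^{-\lambda-1}$ to the time $1+1/L$. Both satisfy Assumption 3, and $\mathsf H^2=0$. Step 1 of A.4 applies with $\Delta=2e^{-\lambda-1}$.

For Remark 2, note that every chain used in A.4 satisfies Assumption 3 on its own. Add an identifier that is uniform on $\{1,\dots,m\}$. For each shattered point and each identifier, draw one chain independently from the mixing law assigned to that point.

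As $m\to\infty$, the $N$ training samples and one test sample have distinct identifiers with probability tending to one. On that event, their joint law averaged over the drawn chains is exactly the law in the mixture model. The zero-one loss is bounded, so the lower bound on the average excess risk holds up to an error tending to zero. For large $m$, some fixed assignment of chains therefore attains at least half of that bound. ∎
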